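# A short proof of the Higham–Cheng theorem on inertia modification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C$ be a nonsingular real symmetric block $2\times2$ matrix. Higham and Cheng determined when a symmetric perturbation of its (1,1) block can increase the number of nonnegative eigenvalues by at least $k$, and found such a perturbation that is minimal in every unitarily invariant norm. We prove their theorem in full by completing a square and counting linear conditions, using no result on eigenvalues other than the spectral theorem. The argument treats all symmetric perturbations directly, and it gives a sharp lower bound for each of the $k$ largest eigenvalues of every feasible perturbation.

*AMS classification:* 65F15; 15A42

*Keywords:* Inertia; Optimization; Matrix nearness problem; Unitarily invariant norm

## 1. Introduction

Tests for a minimum often come down to counting the signs of eigenvalues. Newton methods for constrained optimization, for instance, work with a symmetric matrix

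$$
C=\begin{bmatrix}H&A\\A^{\mathrm T}&-D\end{bmatrix},\qquad H\in\mathbb R^{n\times n},\quad D\in\mathbb R^{m\times m}. \tag{1.1}
$$

When $D=0$ and $A$ has rank $m$, the Hessian $H$ is positive definite on the null space of $A^{\mathrm T}$ precisely when $C$ has $n$ positive and $m$ negative eigenvalues [4]. If the count is wrong, one would like to correct it by a small change to $H$ alone.

For nonsingular $C$, Higham and Cheng [6], Theorem 6.2, found the smallest such change that yields $k$ more nonnegative eigenvalues. Their proof, the only one we know of, has four steps.

1. The perturbation is taken to have the form $VV^{\mathrm T}$, where $V$ has $k$ columns. This reduction is stated without proof.
2. Two block congruences turn the inertia requirement into a condition on $V$.
3. The existence criterion is drawn from a rectangular version of Ostrowski's theorem, which rests on the square version and on Cauchy interlacing.
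4. A separate extremal problem for the singular values of $V$ is solved.

The proof given here needs none of these steps. A single inequality, containing a free parameter $t>0$, yields the necessity of the existence criterion when $t$ is large and the lower bound on the norm at $k$ particular values of $t$.

In Section 2 we state the problem and record two elementary facts. The inequality is proved in Section 3, where it is also compared with known inertia formulas. In Section 4 we deduce the theorem, together with its companion for the 2-norm.

## 2. The perturbation problem

For a symmetric matrix $M$, let $i_+(M)$, $i_-(M)$ and $i_0(M)$ count the positive, negative and zero eigenvalues, and let $\lambda_1(M)\le\lambda_2(M)\le\cdots$ be the eigenvalues. All counts include multiplicity.

We assume throughout that the matrix $C$ in (1.1) is symmetric and nonsingular, and we assume nothing else about its blocks. For a symmetric $\Delta H\in\mathbb R^{n\times n}$ put

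$$
J=\begin{bmatrix}I_n\\0\end{bmatrix}\in\mathbb R^{(n+m)\times n},\qquad \Delta C=J\,\Delta H\,J^{\mathrm T},\qquad G=J^{\mathrm T}C^{-1}J .
$$

Thus $G$ is the leading $n\times n$ block of $C^{-1}$. Fix an integer $k\ge1$. We call $\Delta H$ *feasible* if $C+\Delta C$ has at least $k$ more nonnegative eigenvalues than $C$ or, equivalently, if

$$
i_-(C+\Delta C)\le i_-(C)-k. \tag{2.1}
$$

Given a unitarily invariant norm, the problem is to find

$$
\psi^{(k)}(C)=\min\{\|\Delta H\|:\Delta H\text{ is feasible}\}. \tag{2.2}
$$

Two standard facts will be used.

**(a)** *If $M$ is negative definite on a subspace of dimension $d$, then $i_-(M)\ge d$; likewise for positive definiteness and $i_+(M)$.* Indeed, the subspace meets the span of the eigenvectors with nonnegative eigenvalues only in $0$, and that span has codimension $i_-(M)$. For the second assertion, replace $M$ by $-M$.

**(b)** *The gauge function $\phi(v)=\|\operatorname{diag}(v)\|$ is nondecreasing in each $|v_j|$.* Indeed, unitary invariance makes $\phi$ insensitive to the signs and the order of its arguments, so it is an even convex function of each of them.

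By the spectral theorem, $\|M\|=\phi(\lambda_1(M),\dots,\lambda_n(M))$ for symmetric $M\in\mathbb R^{n\times n}$.

## 3. An inertia inequality

The next lemma limits the number of negative eigenvalues that a perturbation can remove.

**Lemma 3.1.** *Let $C$ be symmetric and nonsingular, let $\Delta H$ be symmetric, and let $t>0$. Suppose that exactly $a$ eigenvalues of $\Delta H$ are at least $t$, and exactly $b$ eigenvalues of $G$ are less than $-1/t$. Then*

$$
i_-(C+\Delta C)\ge i_-(C)-a-b .
$$

**Proof.** For $x\in\mathbb R^{n+m}$ put $y=J^{\mathrm T}x$ and $z=x+tC^{-1}Jy$. Since $z^{\mathrm T}Cz=x^{\mathrm T}Cx+2t\,y^{\mathrm T}y+t^2y^{\mathrm T}Gy$, we have

$$
x^{\mathrm T}(C+\Delta C)x=z^{\mathrm T}Cz+y^{\mathrm T}(\Delta H-tI)y-t^2\,y^{\mathrm T}(G+t^{-1}I)y. \tag{3.1}
$$

Require $z$ to be orthogonal to the $i_+(C)$ eigenvectors of $C$ with positive eigenvalues. Require $y$ to be orthogonal to the $a$ eigenvectors of $\Delta H$ and the $b$ eigenvectors of $G$ that belong to the eigenvalues counted in the statement. These are homogeneous linear conditions on $x$, so they define a subspace of dimension at least

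$$
n+m-i_+(C)-a-b=i_-(C)-a-b .
$$

On this subspace the first term on the right of (3.1) is negative unless $z=0$, the second is negative unless $y=0$, and the third, with its minus sign, is nonpositive. As $y=z=0$ forces $x=0$, the matrix $C+\Delta C$ is negative definite on the subspace. Now apply (a). □

Counting dimensions in this way is the familiar route to the inequalities of Weyl and Cauchy; see [7], Section 4.3, and [8]. Those inequalities are treated through eigenvalue counts in [11].

The closest relatives of the lemma are exact inertia formulas. When $\Delta H$ is nonsingular, Haynsworth's formula [5], applied to each diagonal block of $\left[\begin{smallmatrix}C&J\\J^{\mathrm T}&-\Delta H^{-1}\end{smallmatrix}\right]$ in turn, gives

$$
i_-(C+\Delta C)+i_+(\Delta H)=i_-(C)+i_+(\Delta H^{-1}+G).
$$

This is a matrix form of the Birman–Schwinger principle; see [3], Theorem 2.7, and [10]. Versions for low rank updates appear in [1,2] and [6], Lemma 6.1. One could reach Lemma 3.1 from this formula by adding Weyl's inequalities and a perturbation argument for singular $\Delta H$. We therefore claim novelty only for the direct derivation from (3.1) and its use in the next section.

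Identity (3.1) needs no bordered matrix, congruence or limit, and it inverts neither $\Delta H$ nor $G$. The last point matters in the optimization application: if $D=0$ and $m\ge1$, then $GA=0$ and $G$ is singular.

## 4. Modifying the inertia: The optimal perturbation

We can now prove [6], Theorem 6.2. Its statement is supplemented here by the bounds (4.3), which the proof supplies on the way.

**Theorem 4.1** (Higham and Cheng). *Let the matrix $C$ in (1.1) be symmetric and nonsingular, and let $k\ge1$. Write $G=Q\operatorname{diag}(\gamma_i)Q^{\mathrm T}$, with $Q=[q_1,\dots,q_n]$ orthogonal and $\gamma_1\le\cdots\le\gamma_n$. A feasible perturbation exists if and only if $G$ has at least $k$ negative eigenvalues. In that case*

$$
\Delta H_*=-Q\operatorname{diag}(\gamma_1^{-1},\dots,\gamma_k^{-1},0,\dots,0)Q^{\mathrm T} \tag{4.1}
$$

*solves (2.2) for every unitarily invariant norm, and*

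$$
\psi^{(k)}(C)=\phi(\gamma_1^{-1},\dots,\gamma_k^{-1},0,\dots,0). \tag{4.2}
$$

*Moreover, every feasible $\Delta H$ satisfies*

$$
\lambda_{n-k+i}(\Delta H)\ge-\gamma_i^{-1},\qquad i=1,\dots,k, \tag{4.3}
$$

*with equality for $\Delta H_*$.*

**Proof.** Let $\Delta H$ be feasible. By (2.1) and Lemma 3.1, $a+b\ge k$ for every $t>0$. For large $t$ we have $a=0$, so $G$ has at least $k$ negative eigenvalues. For $t=-\gamma_i^{-1}$ with $i\le k$ we have $b\le i-1$, so $a\ge k-i+1$, which is (4.3). Hence, by (b),

$$
\|\Delta H\|\ge\phi(0,\dots,0,-\gamma_1^{-1},\dots,-\gamma_k^{-1})=\|\Delta H_*\| .
$$

Conversely, suppose that $G$ has at least $k$ negative eigenvalues. It remains to show that $\Delta H_*$ is feasible. Put $C_*=C+J\Delta H_*J^{\mathrm T}$. Since $\Delta H_*$ is positive semidefinite, $C_*$ is positive definite on every subspace on which $C$ is, so $i_+(C_*)\ge i_+(C)$ by (a). Also

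$$
C_*\,C^{-1}Jq_i=J(q_i+\Delta H_*Gq_i)=0,\qquad i=1,\dots,k,
$$

and the vectors $C^{-1}Jq_i$ are linearly independent, so $i_0(C_*)\ge k$. Thus $C_*$ has at least $k$ more nonnegative eigenvalues than $C$. □

The passage from termwise bounds to all unitarily invariant norms is the one Mirsky [9] used for low rank approximation.

Lemma 3.1 also gives the exact inertia of $C_*$. For $\Delta H_*$ and $t=-\gamma_1^{-1}$ we have $a=k$ and $b=0$, so $i_-(C_*)\ge i_-(C)-k$. Together with the two bounds in the proof, this shows that

$$
\bigl(i_+(C_*),\,i_-(C_*),\,i_0(C_*)\bigr)=\bigl(i_+(C),\ i_-(C)-k,\ k\bigr).
$$

Finally, we recover [6], Theorem 6.3, which provides a diagonal solution for the 2-norm.

**Corollary 4.2.** *Under the hypotheses of Theorem 4.1, if $G$ has at least $k$ negative eigenvalues, then $\Delta H=-\gamma_k^{-1}I$ solves (2.2) for the 2-norm.*

**Proof.** The matrix $\Delta H-\Delta H_*$ is positive semidefinite, so $C_*$ is negative definite on every subspace on which $C+\Delta C$ is. By (a), $i_-(C+\Delta C)\le i_-(C_*)$, and so $\Delta H$ is feasible. Its 2-norm is $-\gamma_k^{-1}=\|\Delta H_*\|_2$. □
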